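# A Single Lateral Connection Removes the Sharpness Floor in Deep Networks with Multiple Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a linear network of depth $L$ into $H$ independent pathways lowers its least sharpness by the factor $H^{2/L-1}$, whereas a fully connected network gains nothing from width. We ask what happens in between, when the pathways are partly connected. We prove that the least sharpness over global minima is positive exactly when the architecture is series-parallel, and we compute it in that case. For every other layered architecture it is zero. One added lateral connection, or one pruned weight, can cause this collapse. The same dichotomy holds for bias-free ReLU networks. Gradient descent can reach the new minima: for two scalar pathways with one-way lateral connections, warm-up from near the balanced minimum reaches any prescribed learning rate and converges to zero loss.

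## 1 Introduction

Gradient Descent (GD) with step size $\eta$ is linearly stable at a minimum only if the sharpness there, the largest Hessian eigenvalue, is at most $2/\eta$ (Wu et al., 2018; Cohen et al., 2021). The least sharpness over all global minima, which we call the *sharpness floor*, therefore limits the learning rate. In a fully connected Deep Linear Network (DLN), the floor is positive and does not improve with width (Mulayoff & Michaeli, 2020; Fang et al., 2026).

Kim & Lee (2026) showed that connectivity matters. Dividing the signal equally among $H$ disconnected pathways reduces sharpness by the factor $H^{2/L-1}$. Adding every lateral connection between the pathways gives a fully connected network and cancels the gain. What is the floor when only some lateral connections are present?

One might expect a value between the two extremes. However, take two scalar pathways of depth three, with one connection from the first to the second, and set

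$$
W_3=\begin{pmatrix}\delta^{-1}&\delta^{2}\end{pmatrix},\qquad
W_2=\begin{pmatrix}\delta^{-1}&0\\-\delta^{-4}&\delta^{-1}\end{pmatrix},\qquad
W_1=\begin{pmatrix}\delta^{2}\\ \delta^{-1}\end{pmatrix}.
$$

The zero in $W_2$ is a missing connection and is not trained. Here $W_2W_1=(\delta,0)^\top$, $W_3W_2=(0,\delta)$ and $W_3W_2W_1=1$. This is a global minimum for the target $1$, and its sharpness is $4\delta^2+\delta^8$. The floor is zero.

We determine exactly when this happens and what it implies for training.

- **Series-Parallel Dichotomy:** We compute the floor of every layered DLN whose nodes are at least as wide as the rank of the target, for every positive definite input covariance. It follows explicit composition rules on series-parallel architectures and vanishes on all others (Theorem 4.2).
- **Flat Copies of ReLU Networks:** Outside the series-parallel class, an interpolating ReLU network can be made arbitrarily flat without changing its function (Theorem 4.3). Polynomially large weights suffice, and our exponent is optimal for a single lateral connection (Theorem 4.4).
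- **Warm-up without a Ceiling:** For two scalar pathways with one-way lateral connections, at any depth $L\ge3$, GD with warm-up reaches any prescribed learning rate and converges to a global minimum (Theorem 5.2).

## 2 Related Work

**Multi-Pathway and Sparse Networks.** Shi et al. (2022) and Saxe et al. (2022) study competition between pathways under gradient flow. Kim & Lee (2026), the closest work, compute the sharpness of aligned, depth-balanced minima of disconnected pathways and analyze their re-balancing under large steps. One-way lateral connections appear in progressive networks (Rusu et al., 2016). Le et al. (2023) show that a fixed sparsity pattern can prevent the infimum of the *loss* from being attained. In our setting that infimum is attained, and the infimum of the sharpness is not.

**Sharpness of Global Minima.** Mulayoff & Michaeli (2020) found the floor of fully connected DLNs with white inputs. Marion & Chizat (2024) bounded it for correlated inputs, and Fang et al. (2026) determined it exactly. We use their formula and extend it to arbitrary layered connectivity. Dinh et al. (2017) showed that rescaling makes minima arbitrarily sharp. In the opposite direction, curvature can be reduced through normalization layers (Wen et al., 2023) or exponentially tailed losses (Granziol, 2020). We use the square loss and no normalization.

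**GD near a Manifold of Minima.** Oscillations at the Edge of Stability move GD down the sharpness gradient along the set of minima (Arora et al., 2022; Damian et al., 2023). MacDonald & Vidal (2026) give normal forms and convergence theorems near local minimizers of sharpness. Our local estimates use the same mechanism. The new ingredient is a global inequality that prevents the descent from stalling. It is an instance of Malgrange's condition (see Kurdyka et al., 2000).

**Series-Parallel Structure.** Related graph classes govern current reversal in electrical networks (Duffin, 1965) and Braess's paradox (Milchtaich, 2006). Paths that cross a minimal vertex separator twice appear in Cenciarelli et al. (2018). Our combinatorial tool is Gurvich's characterization of read-once functions (Gurvich, 1977; Karchmer et al., 1993).

## 3 Problem Setup

An *architecture* $G$ of depth $L\ge2$ is a directed graph with layers $V_0=\{s\},V_1,\dots,V_{L-1},V_L=\{o\}$ and edge sets $E_\ell\subseteq V_{\ell-1}\times V_\ell$. A *path* runs from the input $s$ to the output $o$. Every node is assumed to lie on a path.

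Each hidden node holds $d$ units, and each edge $uv$ carries a trainable matrix $W_{uv}$. With $\Theta=\{W_{uv}\}$, the network computes

$$
a_s=x,\qquad a_v=\rho\Big(\sum_{u\to v}W_{uv}a_u\Big),\qquad f_\Theta(x)=\sum_{u\to o}W_{uo}a_u,
$$

where $\rho$ is the identity or the ReLU. The *chain* has one node per layer and is an ordinary fully connected network of width $d$.

### 3.1 Optimization Objective

In the linear case, $f_\Theta(x)=Mx$. We fix a covariance $\Sigma\succ0$ and a target $M_\star\neq0$ of rank at most $d$, and minimize

$$
\mathcal L(\Theta)=\tfrac12\big\|(M-M_\star)\Sigma^{1/2}\big\|_F^2 .
$$

Write $\lambda(\Theta)$ for the sharpness of a global minimum and $S_{\min}(G)$ for its infimum over all global minima. Fang et al. (2026, Theorem 1) prove that for the chain this infimum is attained and, in our normalization, equals

$$
S_{\rm chain}=L\max_{\|\xi\|=1}\|\Sigma^{1/2}\xi\|^{2/L}\,\|M_\star\Sigma^{1/2}\xi\|^{2-2/L}. \tag{1}
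$$

The *scalar network* is the linear case in which all dimensions equal one and $\Sigma=M_\star=1$. There we write $f(\Theta)=M$, so that $\lambda=\|\nabla f\|^2$ and $S_{\rm chain}=L$.

### 3.2 Signal Flows

A *flow* assigns a real number $\phi_e$, possibly negative, to each edge, with inflow equal to outflow at every hidden node $v$. This common amount is the *throughput* $\phi_v$. The *value* of the flow is the total $\phi_s=\phi_o$ leaving the input. A *unit flow* has value one.

Every minimum of the scalar network carries the unit flow $\phi_e=W_e\,\partial f/\partial W_e$. This is the conservation of synaptic saliency of Tanaka et al. (2020). The throughput $\phi_v$ is the part of the output that passes through $v$.

## 4 Sharpness Floors in Partly Connected Models

This section states the results on the loss landscape. Their proofs are in Appendices A–D.

### 4.1 Sharpness Analysis

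The *parallel composition* $G_1\parallel G_2$ of two architectures of equal depth identifies their inputs and identifies their outputs. The *series composition* $G_1\cdot G_2$ deletes the output of $G_1$ and the input of $G_2$, and fully connects the last hidden layer of $G_1$ to the first hidden layer of $G_2$.

**Definition 4.1 (Series-Parallel Architectures).** An architecture is *series-parallel* if it can be built by these two operations from architectures with one hidden node. Its *capacity* $\kappa$ equals $1$ at depth two, and at depth $L\ge3$ is given by

$$
\kappa(G_1\cdot G_2)=\kappa(G_1)\,\kappa(G_2),\qquad
\kappa(G_1\parallel G_2)^{\frac1{L-2}}=\kappa(G_1)^{\frac1{L-2}}+\kappa(G_2)^{\frac1{L-2}} .
$$

**Theorem 4.2 (Series-Parallel Dichotomy).** *For every architecture $G$,*

$$
S_{\min}(G)=\begin{cases}\kappa(G)^{-1/L}\,S_{\rm chain}&\text{if $G$ is series-parallel},\\[2pt] 0&\text{otherwise.}\end{cases}
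$$

*The infimum is attained exactly in the first case.*

In particular, $\kappa$ does not depend on the decomposition. Fully connected architectures have $\kappa=1$. For $H$ disconnected pathways, $\kappa=H^{L-2}$, which gives the factor of Kim & Lee (2026). Fully connecting $j$ of their hidden-to-hidden layers gives $\kappa=H^{L-2-j}$.

By induction, each $E_\ell$ of a series-parallel architecture is a disjoint union of complete bipartite graphs. The floor is therefore zero for:

- disconnected pathways with one added lateral edge;
- two or more pathways with triangular connectivity in some hidden-to-hidden layer;
- a fully connected DLN with scalar output and width at least two, after one hidden-to-hidden weight is pruned (take $d=1$).

Block structure in every layer does not guarantee a positive floor. The depth-four channel shuffle with hidden edges $i\to(i,j)\to j$, for $i,j\in\{1,2\}$, is neither a series nor a parallel composition. Its floor is also zero.

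### 4.2 Nonlinear Setting

Let $\rho$ be the ReLU, with loss $\frac1{2n}\sum_{i=1}^n\|f_\Theta(x_i)-y_i\|^2$. A *regular interpolant* has zero loss and no vanishing hidden pre-activation on any $x_i$. The loss is smooth near such a point.

**Theorem 4.3 (Flat Copies of ReLU Networks).**

1. *If $G$ is series-parallel, every regular interpolant satisfies*
$$\lambda\ge\frac{L\,\kappa(G)^{-1/L}}{n}\max_i\|x_i\|^{2/L}\|y_i\|^{2-2/L}.$$
2. *Otherwise, take any regular interpolant on the chain. For all small $\delta>0$, there is a regular interpolant on $G$ that computes the same function on every input, with $\lambda=O(\delta^2)$ and $\|\Theta\|=O(\delta^{-L-1})$.*

In the second case, linear stability excludes none of these functions at any learning rate, however badly they generalize.

### 4.3 The Price of Flatness

Return to linear networks. Let $S_R(G)$ be the least sharpness among global minima with Euclidean norm $\|\Theta\|\le R$.

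**Theorem 4.4 (Norm–Sharpness Trade-off).** *If $G$ is not series-parallel, then $S_R(G)=O(R^{-2/(L+1)})$ as $R\to\infty$. The exponent cannot be improved in general. For two pathways with one lateral edge, $\Sigma=I$ and $\|M_\star\|_{\rm op}=1$,*

$$
S_R(G)\ge\tfrac1{16}R^{-2/(L+1)}\qquad\text{for all }R\ge1 .
$$

Going below the floor of disconnected pathways also requires cancellation.

**Proposition 4.5 (Cancellation Is Necessary).** *Let $G$ have at most $H$ nodes per layer. Every minimum of the scalar network whose flow is nonnegative has $\lambda\ge LH^{2/L-1}$. Moreover, $1\le\kappa(G)\le H^{L-2}$ if $G$ is series-parallel.*

Thus $S_{\min}(G)/S_{\rm chain}$ never lies strictly between $0$ and $H^{2/L-1}$. Disconnected pathways have the lowest positive floor among all architectures of their width.

### 4.4 Heterogeneous Depth

For paths of different lengths, the criterion takes the following form. A *separator* is a set of hidden nodes that meets every path. It is *minimal* if no proper subset is a separator.

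**Proposition 4.6 (General Acyclic Graphs).** *Consider the scalar network on a directed acyclic graph with $N$ nodes, each lying on a path from $s$ to $o$. If some path meets some minimal separator more than once, then $S_{\min}=0$. Otherwise $S_{\min}\ge N^{-2}$.*

## 5 Dynamics of GD Beyond the Multi-Pathway Ceiling

The flat minima above involve cancellations between large weights, so it is not clear that GD can reach them. We prove that it can in the *ladder*. This is the scalar network with two pathways of depth $L\ge3$, hidden nodes $(\ell,1)$ and $(\ell,2)$, and lateral edges $(\ell,1)\to(\ell+1,2)$ for $1\le\ell\le L-2$.

By Theorem 4.2, without the lateral edges no global minimum is stable for $\eta>2^{2-2/L}/L$. With lateral edges in both directions, none is stable for $\eta>2/L$.

### 5.1 Sharpness Descent Cannot Stall

Let $\mathcal M=\{f=1\}$ be the set of global minima. It is a smooth hypersurface, since $\langle\Theta,\nabla f\rangle=Lf$. Write $\nabla_{\mathcal M}$ for the gradient along $\mathcal M$.

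**Proposition 5.1 (Gradient Inequality).** *For the ladder and any $0<\lambda_-<\lambda_+<L$, there is $c>0$ such that*

$$
\|\Theta\|\,\|\nabla_{\mathcal M}\lambda(\Theta)\|\ge c\qquad\text{whenever }\Theta\in\mathcal M\text{ and }\lambda_-\le\lambda(\Theta)\le\lambda_+ .
$$

Below the single-path value $L$, the sharpness therefore has no critical points. The factor $\|\Theta\|$ also prevents sharpness descent from escaping to infinity while $\lambda$ stays bounded away from zero.

The balanced minimum of Kim & Lee (2026), extended by zero lateral weights, lies in this range. Its pathway weights equal $2^{-1/L}$, and each of the $3L-2$ edges contributes $2^{2/L-2}$ to $\lambda$. With $q=2/L<1$,

$$
\lambda/L=\tfrac14(3-q)2^q\le\tfrac14(3-q)(1+q)<1 .
$$

### 5.2 Warm-up Reaches Every Learning Rate

We run GD on all weights,

$$\Theta_{t+1}=\Theta_t-\eta_t\,(f(\Theta_t)-1)\,\nabla f(\Theta_t),$$

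and raise the step size whenever the iterate is nearly a stable minimum. Given a tolerance $\varepsilon$ and a final rate $\eta_\star$, set

$$
\eta_{t+1}=\begin{cases}\min\{(1+\varepsilon)\eta_t,\eta_\star\}&\text{if }|f(\Theta_{t+1})-1|\le\varepsilon\text{ and }\eta_t\|\nabla f(\Theta_{t+1})\|^2\le2+\varepsilon,\\ \eta_t&\text{otherwise.}\end{cases}\tag{2}
$$

**Theorem 5.2 (Warm-up without a Ceiling).** *Let $\bar\Theta$ be a minimum of the ladder with $\lambda(\bar\Theta)<L$, and let $0<\eta_0\le2/\lambda(\bar\Theta)\le\eta_\star<\infty$. For every sufficiently small $\varepsilon>0$ and almost every $\Theta_0$ within distance $\varepsilon$ of $\bar\Theta$:*

1. *the step size reaches $\eta_\star$ after finitely many iterations;*
2. *$\Theta_t$ converges to a global minimum $\Theta_\infty$ with $\lambda(\Theta_\infty)\le2/\eta_\star$;*
3. *the loss is $O(\varepsilon^2)$ throughout training.*

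*The threshold for $\varepsilon$ and the implied constant depend only on $L,\bar\Theta,\eta_0,\eta_\star$.*

The proofs are in Appendices E and F.

**Symmetry breaks a second time.** Along any path, the product of the $L$ derivatives $\partial f/\partial W_e$ equals the product of the $L-1$ hidden throughputs. For $\eta_\star\ge2$, each pathway of $\Theta_\infty$ therefore has a node with $|\phi_v|\le\sqrt{2/\eta_\star}$. The two throughputs in a layer sum to one. At large $\eta_\star$, the first pathway thus carries almost the whole signal in one layer, and the second does so in another.

By Proposition 4.5, the limit has an edge of negative flow as soon as $\eta_\star>2^{2-2/L}/L$. GD creates the required cancellation itself.

## 6 Discussion

Arguments that derive an implicit bias from stability (for example, Mulayoff et al., 2021) rely on a lower bound for sharpness in terms of the learned function. Theorem 4.3 shows that the existence of such a bound can depend on a single connection. Outside the series-parallel class, these arguments need more information, such as a bound on the weight norm.

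Our networks have no biases. This matters, since a trainable output bias contributes curvature that no other parameter can remove. Theorem 5.2 concerns the scalar ladder started near a minimum of sharpness below $L$. It does not cover small random initialization or wider networks, and it gives no bound on training time.

## 7 Conclusion

Partial connectivity does not interpolate between disconnected pathways and full connectivity. Series-parallel architectures have an explicit sharpness floor, and all other layered architectures have none. In the ladder, warm-up drives GD to arbitrarily flat minima and undoes the balance that large steps favor between disconnected pathways. Which other architectures allow this descent to continue indefinitely remains open.

## A Reduction of Sharpness to a Flow Problem

A *labelled flow* is a flow together with numbers $A_v,B_v\ge0$ such that $A_s=B_o=1$ and $A_vB_v\ge|\phi_v|$ at each hidden node. Its *layer energies* are

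$$
T_\ell=\sum_{uv\in E_\ell}A_u^2B_v^2,\qquad \ell=1,\dots,L .
$$

In the ReLU case, all derivatives below are taken at inputs with no vanishing hidden pre-activation.

**Lemma A.1 (From networks to flows).** *Let $x,\omega$ be unit vectors and $F=\langle\omega,f_\Theta(x)\rangle$. There is a labelled flow of value $F$ with*

$$\|\nabla_\Theta F\|^2=\sum_\ell T_\ell,\qquad|\phi_{uv}|\le\|W_{uv}\|_{\rm op}A_uB_v .$$

*Proof.* Let $z_v=\sum_uW_{uv}a_u$ and $b_v=\partial F/\partial z_v$, so that $b_o=\omega$ and $\nabla_{W_{uv}}F=b_va_u^\top$. Put

$$A_v=\|a_v\|,\qquad B_v=\|b_v\|,\qquad \phi_{uv}=\langle b_v,W_{uv}a_u\rangle .$$

At a hidden node, $a_v=Dz_v$ and $b_v=D\tilde b_v$, where $\tilde b_v=\sum_wW_{vw}^\top b_w$ and $D$ is diagonal with entries in $\{0,1\}$. The inflow $\langle b_v,z_v\rangle$ and the outflow $\langle\tilde b_v,a_v\rangle$ both equal $\langle b_v,a_v\rangle$. The inflow at $o$ is $F$. The required inequalities follow from Cauchy–Schwarz. ∎

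**Lemma A.2 (From flows to networks).** *Let $\phi$ be a unit flow with all $\phi_v\ne0$. Choose numbers $A_v\neq0$, positive in the ReLU case, with $A_s=A_o=1$. Put $B_v=\phi_v/A_v$ and define $T_\ell$ as above. Given a chain $(W_1,\dots,W_L)$, set*

$$
W_{uv}=w_{uv}W_\ell,\qquad w_{uv}=\frac{\phi_{uv}A_v}{\phi_vA_u}\qquad(uv\in E_\ell). \tag{3}
$$

*This network computes the same function as the chain. If the chain has zero loss and sharpness $\lambda_0$, and is regular in the ReLU case, then the network has sharpness at most $\lambda_0\max_\ell T_\ell$.*

*Proof.* Conservation of $\phi$ gives

$$\sum_uw_{uv}A_u=A_v,\qquad \sum_vw_{uv}B_v=B_u .$$

By forward induction, the pre-activation at $v\in V_\ell$ is $A_v$ times that of the chain in layer $\ell$. Hence the outputs agree. In the ReLU case the activation patterns agree as well, so regularity is preserved. By backward induction, the derivative of the output with respect to this pre-activation is $B_v$ times that of the chain.

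The Jacobian $J$ of the residuals therefore has blocks $A_uB_vJ_\ell$, where $J_\ell$ is the Jacobian of the chain's residuals with respect to $W_\ell$. Thus

$$
JJ^\top=\sum_\ell T_\ell J_\ell J_\ell^\top\preceq\big(\max_\ell T_\ell\big)\sum_\ell J_\ell J_\ell^\top .
$$

At zero loss the Hessian is $J^\top J$, which has the same largest eigenvalue as $JJ^\top$. ∎

## B The Floor of Series-Parallel Architectures

**Lemma B.1 (Composition rules).** *Let $G$ be series-parallel. Every labelled flow of value $F$ satisfies*

$$
\prod_{\ell=1}^LT_\ell\ge|F|^{2L-2}/\kappa(G).
$$

*There is also a labelled unit flow with all $\phi_e>0$, all $A_vB_v=\phi_v$, and all $T_\ell=\kappa(G)^{-1/L}$.*

*Proof.* We use induction on the construction of $G$.

**Depth two.** By Cauchy–Schwarz, $T_1T_2=\sum B_v^2\sum A_v^2\ge F^2$, where both sums run over hidden nodes. The uniform flow with $A_v=B_v=\sqrt{\phi_v}$ has $T_1=T_2=1$.

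**Series composition.** A labelled flow on $G_1\cdot G_2$ induces labelled flows of the same value on $G_1$ and $G_2$. The joining layer is complete, so its energy factors as $\sum A_u^2\sum B_v^2$. These factors are the last energy of $G_1$ and the first energy of $G_2$. The energy products therefore multiply. Since $L-1=(L_1-1)+(L_2-1)$, the lower bound follows.

For attainment, join the two optimal flows by $\phi_{uv}=\phi_u\phi_v$. The product of the energies is then $1/\kappa(G)$. Replacing $(A,B)$ by $(cA,B/c)$ on $V_\ell$ replaces $(T_\ell,T_{\ell+1})$ by $(T_\ell/c^2,c^2T_{\ell+1})$. We can thus make all energies equal.

**Parallel composition, $L\ge3$.** The flow splits into flows of values $F_1+F_2=F$, and the energies add. Put $p=2-2/L$, $n_h=\kappa(G_h)^{1/(L-2)}$ and $n=n_1+n_2$. Then $\kappa(G_h)^{-1/L}=n_h^{1-p}$. Hölder's inequality, the induction hypothesis and convexity give

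$$
\Big(\prod_\ell T_\ell\Big)^{1/L}\ge\sum_{h=1}^2\Big(\prod_\ell T_\ell^{(h)}\Big)^{1/L}\ge\sum_{h=1}^2n_h\Big|\frac{F_h}{n_h}\Big|^p\ge n^{1-p}|F|^p .
$$

For attainment, multiply the optimal flow of $G_h$ by $F_h=n_h/n$. In layer $\ell$, multiply its labels $A$ by $F_h^{\ell/L}$ and its labels $B$ by $F_h^{1-\ell/L}$. Each energy of $G$ then equals $\sum_hn_h^{1-p}F_h^p=n^{1-p}$. ∎

## C Collapse of the Floor in All Other Architectures

Call a unit flow *cancelling* if every path contains a hidden node of zero throughput.

We use the following theorem (Gurvich, 1977; Karchmer et al., 1993). Consider a monotone Boolean function that depends on all its variables. A *minterm* is a minimal set of variables whose being true forces the value true. A *maxterm* is a minimal set whose being false forces the value false. **The function has an AND/OR formula using each variable once if and only if every minterm meets every maxterm in exactly one variable.** Such functions are called *read-once*.

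**Lemma C.1 (Existence of a cancelling flow).** *If $G$ is not series-parallel, some path meets some minimal separator more than once. Any acyclic graph with this property has a cancelling flow.*

*Proof.* Let $\Phi_G$ be the Boolean function on the hidden nodes that is true when all hidden nodes of some path are true. Its minterms are the paths, since all paths have the same length. Its maxterms are the minimal separators. For the first claim, it suffices to show that $G$ is series-parallel whenever $\Phi_G$ is read-once.

We use induction on the number of hidden nodes. The case of one node is immediate. Otherwise, the top gate of the formula splits the hidden nodes into nonempty sets $X_1,X_2$.

- If the gate is OR, each path lies within $X_1$ or within $X_2$. Every edge lies on a path, so $G$ is a parallel composition.
- If the gate is AND, every $u\in X_1$ shares a path with every $v\in X_2$. Hence no layer meets both sets. Some two consecutive hidden layers lie in different sets, and these layers are fully connected. So $G$ is a series composition.

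In both cases the functions of the two components are restrictions of $\Phi_G$. They are therefore read-once, and the induction applies.

For the second claim, let a path $\Pi$ meet a minimal separator $Z$ in $k\ge2$ nodes. By minimality, each $z\in Z$ lies on a path $\Pi_z$ that meets $Z$ only in $z$. Write $\mathbf 1_\Pi$ for the unit flow along $\Pi$. Then

$$
\phi^0=\frac1{k-1}\Big(\sum_{z\in\Pi\cap Z}\mathbf 1_{\Pi_z}-\mathbf 1_\Pi\Big)
$$

is a unit flow with zero throughput at every node of $Z$. ∎

**Lemma C.2 (Cancellation gives flatness).** *If $G$ has a cancelling flow, then for all small $\delta>0$ there are $\phi$ and $A>0$ as in Lemma A.2 with $T_\ell=O(\delta^2)$ and $w_e=O(\delta^{-L-1})$.*

*Proof.* Let $\phi^0$ be cancelling and let $\phi^+$ be the average of all path flows. Put

$$\phi=(1-\delta^L)\phi^0+\delta^L\phi^+ .$$

For small $\delta$, we have $|\phi_v|\asymp1$ if $\phi^0_v\neq0$, and $\phi_v\asymp\delta^L$ otherwise.

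Let $U$ consist of the nodes reachable from $s$ using only nodes with $\phi_v^0\ne0$, the endpoint included. Then $s\in U$ and $o\notin U$. Every edge leaving $U$ ends at a node with $\phi^0_v=0$. For a node in layer $\ell(v)$, set

$$
A_v=\begin{cases}\delta^{-\ell(v)},&v\in U,\\ \delta^{L-\ell(v)},&v\notin U.\end{cases}
$$

Then $A_s=A_o=1$. Since $A_uB_v=\phi_vA_u/A_v$, there are three cases.

| Edge $uv$ | $A_u/A_v$ | Order of $\phi_v$ | Order of $A_uB_v$ |
|---|---|---|---|
| both ends in $U$, or both outside | $\delta$ | $1$ or $\delta^L$ | $\delta$ or $\delta^{L+1}$ |
| entering $U$ | $\delta^{L+1}$ | $1$ | $\delta^{L+1}$ |
| leaving $U$ | $\delta^{1-L}$ | $\delta^L$ | $\delta$ |

The last column gives both claims, because $w_{uv}=\phi_{uv}/(A_uB_v)$ and $\phi_{uv}=O(1)$. ∎

## D Proofs for Section 4

**Proof of Theorems 4.2 and 4.3.** Let $G$ be series-parallel, and let $f_\Theta(x)\neq0$. Apply Lemma A.1 to $x/\|x\|$ and $\omega=f_\Theta(x)/\|f_\Theta(x)\|$, holding $\omega$ fixed. Lemma B.1, the AM–GM inequality and homogeneity in $x$ give

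$$
\|\nabla_\Theta\langle\omega,f_\Theta(x)\rangle\|^2\ge L\kappa(G)^{-1/L}\|x\|^{2/L}\|f_\Theta(x)\|^{2-2/L}. \tag{4}
$$

At a regular ReLU interpolant, the Hessian dominates $gg^\top/n$, where $g$ is the gradient in (4) at $x=x_i$. This proves Theorem 4.3(1).

In the linear case, take $x=\Sigma^{1/2}\xi$ with $\xi$ optimal in (1). At a global minimum, the Hessian form in a direction $\dot\Theta$ is

$$\|\dot M\Sigma^{1/2}\|_F^2\ge\langle\omega,\dot Mx\rangle^2 .$$

Hence (4) gives $\lambda\ge\kappa(G)^{-1/L}S_{\rm chain}$. Equality is attained by applying Lemma A.2 to a flattest chain and the optimal flow of Lemma B.1.

If $G$ is not series-parallel, Lemmas C.1, C.2 and A.2 give minima with $\lambda=O(\delta^2)$ and $\|\Theta\|=O(\delta^{-L-1})$. This proves Theorem 4.3(2) and $S_{\min}(G)=0$. The value zero is not attained, since the direction $\dot\Theta=\Theta$ gives $\dot M=LM_\star\ne0$. ∎

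**Proof of Theorem 4.4.** For the upper bound, take $\delta$ to be a large constant times $R^{-1/(L+1)}$ in the construction above.

For the lower bound, let the lateral edge join $u=(m,1)$ to $v=(m+1,2)$, and put $k=L-1-m$. Take a global minimum with $\|\Theta\|\le R$ and sharpness $\delta^2$. We may assume $\delta\le1/4$. Lemma A.1, applied to the top singular vectors of $M_\star$, gives a labelled unit flow in which every edge product $AB$ is at most $\delta$.

Let $\mu$ be the throughput of pathway 1 in layers up to $m$, and $\nu$ that of pathway 2 in later layers. Multiplying the edge bounds along the three paths gives

$$
|\mu|^m|1-\nu|^k\le\delta^L,\qquad|1-\mu|^m|\nu|^k\le\delta^L,\qquad|\mu|^m|\nu|^k\le\delta^L .
$$

Since $\max\{|\nu|,|1-\nu|\}\ge1/2$, we get $|\mu|^m\le2^k\delta^L\le4^{-m}$. So $|\mu|\le1/4$, and likewise $|\nu|\le1/4$.

Now multiply the edge bounds along pathway 2 from $s$ to $v$, and along pathway 1 from $u$ to $o$. All intermediate throughputs exceed $1/2$, so

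$$B_v\le2^m\delta^{m+1},\qquad A_u\le2^k\delta^{k+1}.$$

The lateral flow is $\mu+\nu-1$, and therefore

$$
\tfrac12\le|\phi_{uv}|\le RA_uB_v\le2^{L-1}R\,\delta^{L+1}.
$$

Hence $\delta\ge\frac12R^{-1/(L+1)}$. ∎

**Proof of Proposition 4.5.** A nonnegative unit flow is a probability distribution on each $E_\ell$. For any labelling, Jensen's inequality gives

$$
\log T_\ell\ge\sum_{uv\in E_\ell,\ \phi_{uv}>0}\phi_{uv}\log\frac{A_u^2B_v^2}{\phi_{uv}} .
$$

Sum over $\ell$, collect the labels at each node, and use $A_vB_v\ge\phi_v$:

$$
\sum_\ell\log T_\ell\ge-\sum_\ell\sum_{uv\in E_\ell,\ \phi_{uv}>0}\phi_{uv}\log\frac{\phi_{uv}}{\phi_u\phi_v}.
$$

The inner sum is the mutual information between the endpoints of a random edge. It vanishes for $\ell\in\{1,L\}$ and is at most $\log H$ otherwise. Thus $\prod_\ell T_\ell\ge H^{2-L}$.

Lemma A.1 and AM–GM now give the first claim. Applying the product bound to the optimal flow of Lemma B.1 gives $\kappa\le H^{L-2}$. Finally, $\kappa\ge1$ by induction. ∎

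**Proof of Proposition 4.6.** Suppose a path meets a minimal separator more than once. Lemma C.1 gives a cancelling flow. In Lemma C.2, let $\ell(v)$ be the length of the longest directed route from $s$ to $v$, and let $L=\ell(o)$. Every edge raises $\ell$ by at least one, so still $A_uB_v=O(\delta)$. The two conservation identities in the proof of Lemma A.2 do not use layers. They show that the scalar weights $w_{uv}$ give $f=1$ and $\partial f/\partial W_{uv}=A_uB_v$. Hence $S_{\min}=0$.

Otherwise, consider any global minimum. Its flow is $\sum_\Pi W_\Pi\mathbf 1_\Pi$, where $W_\Pi$ is the product of the weights on $\Pi$ and $\sum_\Pi W_\Pi=1$. So $\sum_{z\in Z}\phi_z=1$ for every minimal separator $Z$. The hidden nodes with $|\phi_v|<1/N$ thus contain no separator, and some path avoids them. Along this path,

$$\prod_e|\partial f/\partial W_e|=\prod_v|\phi_v| .$$

Some factor on the left is at least $1/N$, which gives $\lambda\ge N^{-2}$. ∎

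## E Proof of Proposition 5.1

We use the scalar signals $a_v,b_v$ of Lemma A.1. Then $\phi_v=a_vb_v$ and $\lambda=\sum_e\psi_e$, where $\psi_{uv}=a_u^2b_v^2$. Put

$$P_v=\sum_{u\to v}a_u^2,\qquad Q_v=\sum_{v\to w}b_w^2 .$$

The sums of $\psi$ into and out of $v$ are $b_v^2P_v$ and $a_v^2Q_v$.

Suppose the claim fails. Then there is a sequence in $\mathcal M$ along which $\|\Theta\|\|\nabla_{\mathcal M}\lambda\|\to0$ and $\lambda\to LT$ with $0<T<1$. Consequently,

$$
\dot\lambda\to0\quad\text{for every sequence of tangent directions with }\|\dot\Theta\|=O(\|\Theta\|). \tag{5}
$$

Each $\phi_v$ is a nonzero homogeneous polynomial in $\Theta$, so it is nonzero on a dense open subset of $\mathcal M$. After a small perturbation, we may assume all $\phi_v\ne0$. After passing to a subsequence, we may assume $\psi_e\to\bar\psi_e$ for every edge. We will deduce that $T=1$.

**Step 1: $\bar\psi$ is a flow.** Multiply the weights into a hidden node $v$ by $e^\tau$ and the weights out of it by $e^{-\tau}$. This preserves $f$ and gives $\dot\lambda=2(a_v^2Q_v-b_v^2P_v)$. By (5), $\bar\psi$ is a nonnegative flow, necessarily of value $T$. Its throughputs satisfy

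$$
\phi_v^2P_vQ_v\to\bar\psi_v^2 . \tag{6}
$$

Call layer $\ell$ *upper* if $\bar\psi_{(\ell,2)}=0$, *lower* if $\bar\psi_{(\ell,1)}=0$, and *mixed* otherwise. No edge leads from pathway 2 to pathway 1. So the upper layers come first, then the mixed ones, then the lower ones. Any of these groups may be empty.

**Step 2: mixed layers.** Suppose there is a mixed layer, and let $m$ be the first. Index its nodes by $1,2$. If $m=1$, then $P_1=P_2$. Otherwise layer $m-1$ is upper, so $b_2^2(P_2-P_1)\to0$, while $b_2^2P_2\to\bar\psi_2>0$. In both cases $P_1/P_2\to1$.

Collect the weights of $E_\ell$ in a matrix $W_\ell$, and let $\Gamma=\left(\begin{smallmatrix}1&0\\ \tau&1\end{smallmatrix}\right)$. The change

$$(W_m,W_{m+1})\mapsto(\Gamma W_m,\,W_{m+1}\Gamma^{-1})$$

respects the connectivity of the ladder and preserves $f$. It changes only two signals, with $\dot a_2=a_1$ and $\dot b_1=-b_2$. By (5),

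$$
a_1a_2Q_2-b_1b_2P_1\to0 .
$$

On the other hand,

$$
(b_1b_2P_1)^2\to\bar\psi_1\bar\psi_2>0,\qquad(a_1a_2Q_2)^2=(\bar\psi_1\bar\psi_2+o(1))\,Q_2/Q_1 .
$$

Hence $Q_2/Q_1\to1$, and $\phi_1\phi_2=a_1a_2b_1b_2$ is eventually positive. Together with (6) and $\phi_1+\phi_2=1$, this gives

$$\phi_j\to\bar\psi_j/T\qquad(j=1,2).$$

If $m\le L-2$, the only edge into $(m+1,1)$ has $\psi=a_1^2(Q_1-Q_2)\to0$. Layer $m+1$ is then lower. So there is at most one mixed layer.

**Step 3: upper layers.** Let the upper layers be $1,\dots,k$, and put $\mu_\ell=\phi_{(\ell,1)}$. We show that $\mu_\ell\to1$ for $\ell\le k$.

The numbers $\mu_\ell$ parametrize the unit flows on the ladder. The input edges carry $\mu_1$ and $1-\mu_1$, and the output edges carry $\mu_{L-1}$ and $1-\mu_{L-1}$. Between layers $\ell$ and $\ell+1$, pathway 1 carries $\mu_{\ell+1}$, pathway 2 carries $1-\mu_\ell$, and the lateral edge carries $\mu_\ell-\mu_{\ell+1}$.

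Keep every $a_v$ fixed, vary the flow, and define the weights by (3) with $A=a$ and the chain $(1,\dots,1)$. This gives a curve in $\mathcal M$ through $\Theta$, along which $b_v=\phi_v/a_v$ and

$$
\dot W_{uv}=\frac{\dot\phi_{uv}}{a_ub_v}-W_{uv}\frac{\dot\phi_v}{\phi_v},\qquad
\dot\lambda=2\sum_vb_v^2P_v\frac{\dot\phi_v}{\phi_v}. \tag{7}
$$

Choose $\dot\mu_\ell=g(\mu_\ell)$ for $\ell\le k$ and $\dot\mu_\ell=0$ otherwise, where

$$g(\mu)=\mu\min\{1,|1-\mu|\}.$$

The function $g$ is $3$-Lipschitz and vanishes at $0$ and $1$. Thus $|\dot\phi|\le3|\phi|$ at every node and on every edge, except possibly the lateral edge from layer $k$ to $k+1$. Since $\phi_{uv}=W_{uv}a_ub_v$, all other edges satisfy $|\dot W_e|\le6|W_e|$.

Suppose the exceptional edge $uv$ exists. Layer $k$ is upper and layer $k+1$ is not, so $\bar\psi_{uv}=\bar\psi_{(k+1,2)}>0$. Hence $|a_ub_v|$ is bounded below. Also $\dot\phi_v=0$ and $|\dot\phi_{uv}|\le|\mu_k|$. Finally, $\mu_k$ is the flow on the single edge into $(k,1)$, so $|\mu_k|\le\|\Theta\|\sqrt\lambda$.

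It follows that $\|\dot\Theta\|=O(\|\Theta\|)$. By (7),

$$
\dot\lambda=2T\sum_{\ell\le k}\min\{1,|1-\mu_\ell|\}+o(1),
$$

and (5) gives $\mu_\ell\to1$ for every upper layer.

**Step 4: conclusion.** Reversing all edges and exchanging the two pathways maps the ladder to itself and preserves $f$, $\lambda$ and the Euclidean metric. It exchanges upper and lower layers. Step 3 therefore also gives $\phi_{(\ell,2)}\to1$ for every lower layer.

Choose a path on which $\bar\psi$ is positive, and pass to the limit in the identity $\prod_e\psi_e=\prod_v\phi_v^2$ along it. If there is no mixed layer, we obtain $T^L=1$. If the path crosses the mixed layer at $v$, we obtain

$$T^{L-2}\bar\psi_v^2=(\bar\psi_v/T)^2 .$$

In both cases $T=1$, a contradiction. ∎

## F Proof of Theorem 5.2

Put $\lambda_-=1/\eta_\star$ and fix $\lambda_+\in(\lambda(\bar\Theta),L)$. Take $c$ from Proposition 5.1 and define the compact set

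$$
K=\big\{y\in\mathcal M:\ \lambda_-\le\lambda(y)\le\lambda_+,\ \|y\|\le3\|\bar\Theta\|e^{2L/c}\big\}.
$$

On $K$, the norm $\|\nabla_{\mathcal M}\lambda\|$ is bounded away from zero. All constants below are uniform over $y\in K$ and $\eta\in[\eta_0,\eta_\star]$, and are independent of $\varepsilon$.

### F.1 Local coordinates

Let $r=f(\Theta)-1$. Let $y=Y(\Theta)\in\mathcal M$ be the point reached by following the field $\nabla f/\|\nabla f\|^2$ from $\Theta$ for time $-r$. Then $(y,r)$ are smooth coordinates near $K$.

We have $DY[\nabla f]=0$, and on $\mathcal M$ the map $DY$ is the orthogonal projection onto the tangent space. Differentiating the first identity along $\nabla f$ gives, on $\mathcal M$,

$$
D^2Y[\nabla f,\nabla f]=-DY[\nabla^2f\,\nabla f]=-\tfrac12\nabla_{\mathcal M}\lambda .
$$

Write $z=\eta\lambda(y)-2$. Taylor expansion of one GD step gives

$$
y^+=y-\tfrac14\eta^2r^2\nabla_{\mathcal M}\lambda(y)+O(|r|^3),\qquad
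r^+=-(1+z)r+\beta(y,\eta)r^2+O(|r|^3), \tag{8}
$$

where $\beta$ is smooth. The drop in sharpness is

$$\Delta:=\lambda(y)-\lambda(y^+)=\tfrac14\eta^2r^2\|\nabla_{\mathcal M}\lambda(y)\|^2(1+O(|r|)).$$

For small $r$, Proposition 5.1 therefore yields

$$
\Delta\asymp r^2,\qquad\|y^+-y\|\le\frac{2\Delta}{\|\nabla_{\mathcal M}\lambda(y)\|}\le\frac2c\,\|y\|\,\Delta . \tag{9}
$$

Finally, set $p=r-\frac12\beta(y,\eta)r^2$. At fixed $\eta$, (8) becomes $p^+=-(1+z)p+O(|z|p^2+|p|^3)$, so

$$
(p^+)^2=p^2\big((1+z)^2+O(|z||p|+p^2)\big). \tag{10}
$$

### F.2 The residual stays small

We claim that $r_t=O(\varepsilon)$ up to and including the first time, if any, at which $y_t\notin K$.

Call a maximal run of steps with the same $\eta$ a *stage*. We have $\|\nabla f(\Theta)\|^2=\lambda(y)+O(|r|)$. By rule (2) and the assumptions on $\Theta_0$ and $\eta_0$, every stage therefore starts with

$$|p|\le\zeta,\qquad z\le\zeta,\qquad\text{where }\zeta=C_0\varepsilon .$$

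The constant $C_0$ is the same for all stages. By (9), $z$ does not increase within a stage, and $z-z^+\asymp p^2$.

First consider the steps with $z\ge-\zeta$. As long as $p^2\le\zeta$, (10) gives

$$
(p^+)^2-p^2\le C_1\zeta p^2\le C_2\zeta\,(z-z^+).
$$

The total decrease of $z$ over these steps, the last one included, is $O(\zeta)$. Summing gives $p^2\le C_3\zeta^2$ after each of them. For small $\varepsilon$, this preserves the condition $p^2\le\zeta$, so the bound holds throughout these steps.

Next consider the steps with $z<-\zeta$. Since $2+z\ge\eta_0\lambda_-$,

$$(1+z)^2=1+z(2+z)\le1-\eta_0\lambda_-|z| .$$

While $p^2\le C_3\zeta^2$, the error term in (10) is $O(\zeta|z|)$. For small $\varepsilon$, it follows that $|p|$ does not increase during these steps. This proves the claim.

### F.3 The projection stays in $K$

We have $y_0=\bar\Theta+O(\varepsilon)$, so $y_0\in K$. Up to and including a first exit time, (9) gives $\lambda(y_t)\le\lambda(y_0)<\lambda_+$ and

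$$
\|y_t\|\le\|y_0\|\exp\Big(\frac2c\sum_{j<t}\Delta_j\Big)\le\|y_0\|e^{2L/c}<3\|\bar\Theta\|e^{2L/c}.
$$

An exit would therefore require $\lambda(y_t)<1/\eta_\star$.

The sharpness starts above $2/\eta_\star-O(\varepsilon)$ and drops by $O(\varepsilon^2)$ per step. Once it lies in $[1/\eta_\star,\,3/(2\eta_\star)]$, we have

$$|1+z|\le\max\{\tfrac12,\,1-\eta_0/\eta_\star\}<1$$

for every $\eta\in[\eta_0,\eta_\star]$. By (8), the residual then decays geometrically, and the total remaining drop in sharpness is $O(\varepsilon^2)$. For small $\varepsilon$, no exit occurs. Thus $r_t=O(\varepsilon)$ for all $t$, which proves part 3.

### F.4 Convergence and the final step size

By (9), $\sum_tr_t^2<\infty$ and $\sum_t\|y_{t+1}-y_t\|<\infty$. Hence $\Theta_t$ converges to some $\Theta_\infty\in\mathcal M$. The step sizes are nondecreasing and take finitely many values, so they are eventually equal to some $\eta_\infty$.

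For a fixed finite sequence of step sizes, $r_t$ is a polynomial in $\Theta_0$. It is not identically zero, because the origin is a fixed point with $r=-1$. Rule (2) can produce only countably many finite sequences. For almost every $\Theta_0$, we therefore have $r_t\ne0$ for all $t$.

Take such a $\Theta_0$. If $\eta_\infty\lambda(\Theta_\infty)>2$, then (8) gives $|r_{t+1}|\ge|r_t|>0$ for all large $t$, contradicting $r_t\to0$. So $\eta_\infty\lambda(\Theta_\infty)\le2$. Both conditions in (2) then hold for all large $t$, which forces $\eta_\infty=\eta_\star$. This proves parts 1 and 2. ∎
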